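# Distributed Preemption with a Limited Horizon: Lower Bounds, Algorithms and the Optimal Trade-off under Heavy Poisson Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed preemption, the links of a route decide from nearby information which flows to remove for a new connection. Jeon and Ji argued that a logarithmic neighborhood gives near-optimal decisions when flows are short. They left the number of iterations, and long-range dependent flows, open. This work determines how far information must travel, for any algorithm, when a long route is heavily loaded.

We consider one class of contiguous Poisson flows with mean load $F$ per link. The length distribution has finite mean and gives positive weight to one-link flows. The capacity left for these flows is a fixed fraction of $F$ that exceeds the mean one-link load and avoids a discrete set of thresholds. For $1\ll r\ll F$, the best algorithm that sees $r$ hops preempts $(\kappa+o(1))\sqrt{F/r}$ more bandwidth per link than the centralized optimum, with an explicit $\kappa$. For equal bandwidths, the excess is $\sqrt{F/r}\,e^{-\Theta(r/F)}$ up to constant factors, for all $r$ above a constant. Exponential decay therefore starts only at a distance proportional to the number of flows per link. If, in addition, the marginal flows have two links, we obtain the limiting trade-off exactly, as a theta function.

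## I. Introduction

A multi-class network admits an important connection by removing less important flows from its route. The removed bandwidth should be small, and the links should select it with little communication. The centralized problem is NP-complete [2]. Decentralized rules [3] need no communication, but they ignore the fact that one removal can serve several links.

Jeon and Ji [1] proposed an intermediate scheme, in which each link repeatedly exchanges decisions with the links within $N_d$ hops. For geometric flow lengths they state an error bound that decreases exponentially in $N_d$. They conclude that a neighborhood of order $\log(L/\epsilon)$ gives expected additive error $\epsilon$ on a route of $L$ links.

That bound concerns the decision reached after convergence. In $i_{ter}$ iterations, information travels at most $N_d\,i_{ter}$ hops, and the complexity advantage claimed in [1] requires a moderate $i_{ter}$. Two issues remain. (a) *How far* must information travel, whatever the algorithm? (b) *What* sets this distance: the lengths of the flows, or something else?

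We answer both for contiguous Poisson flows of mean load $F$ per link, under the assumptions of Section II-B.

(a) *Lower bound:* An algorithm that sees $r$ hops does essentially no better per link than a centralized controller on a ring of about $2r$ links.

(b) *Sharp constant:* For $1\ll r\ll F$ and $L\gg\sqrt{Fr}$, the least expected error is $(\kappa+o(1))L\sqrt{F/r}$. A deterministic algorithm attains it, and bandwidths may be unequal.

(c) *Trade-off:* For equal bandwidths, $L$ at least a large multiple of $F$, and small $\epsilon/L$, error $\epsilon$ needs radius $\Theta(\min\{L,\,F\log(L/\epsilon)\})$. This holds for geometric lengths and for heavy-tailed lengths of finite mean.

(d) *Exact curve:* For equal bandwidths, marginal length two and $L\gg F$, we compute the limiting error per link as a function of $r/F$.

Section II formulates the problem. Section III bounds what centralized and local decisions can retain, and Section IV gives the algorithms. Section V states the main results. Section VI discusses related work, and Section VII concludes. The longer proofs are in the Appendix.

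## II. Distributed Preemption

### A. Example

Suppose that flows have one or two links. The capacity $K$ suffices for all one-link flows and for some of the others. Let link $i$ carry $n_i$ one-link flows, and retain $x_i$ flows on the pair $\{i,i+1\}$. To waste no capacity we need $x_{i-1}+x_i+n_i=K$, and hence
$$x_i-x_{i-2}=n_{i-1}-n_i .$$
Along the even links, $x_i$ is a random walk with steps of order $\sqrt F$. Its allowed range has width of order $F$, so it meets a constraint only after about $F$ steps. Decisions that far apart are coupled, although no flow is longer than two links.

### B. Problem Formulation

**Assumptions:** Fix $\lambda_\ell\ge0$ with $\sum_\ell \ell\lambda_\ell=1$ and $\lambda_1>0$. Each integer interval $f=[a,a+\ell-1]$ independently carries a Poisson number of flows with mean $F\lambda_\ell$. The flows present are those inside the route $[1,L]$. They belong to one priority class. Their bandwidths are i.i.d. in $(0,2)$, with mean $1$ and second moment $\beta$. We speak of *unit bandwidths* if all are equal to $1$. A flow-continuity probability $p_c$, as in [1], corresponds to $\lambda_\ell=(1-p_c)^2p_c^{\ell-1}$.

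After the new connection takes its share, each link has capacity $K=\lfloor\theta F\rfloor$. Put $\theta_j=\sum_{\ell\le j}\ell\lambda_\ell$. We assume that
$$\theta_{k-1}<\theta<\theta_k\quad\text{for some }k\ge2, \tag{1}$$
and call $k$ the *marginal length*.

**Variables:** Let $n_f=n_{a,\ell}$ be the total bandwidth on interval $f$, and let $\tilde n_{a,\ell}=n_{a,\ell}-F\lambda_\ell$. The retained bandwidth on $f$ is $x_f=x_{a,\ell}$. A flow is *short* if $\ell<k$ and *long* if $\ell>k$. The *phase* of a link is its index modulo $k$. Define
$$w=\min\{\theta-\theta_{k-1},\,\theta_k-\theta\},\qquad \rho=\frac{K-F\theta_{k-1}}k,\qquad \gamma=\rho+F\sum_{\ell<k}\lambda_\ell .$$
Without fluctuations, one would retain all short flows and bandwidth $\rho$ on each interval of length $k$. This gives $\gamma$ per link. Note that
$$\min\{\rho,\;F\lambda_k-\rho\}=wF/k+O(1). \tag{2}$$

**Problem statement:** A *retention* is a set of flows that loads each link by at most $K$. Its *value* is its total bandwidth. Maximizing the value is the same as minimizing the preempted bandwidth.

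Definition 1. *An algorithm has radius $r$ if the decisions of link $i$ depend only on $i$, $L$, the model parameters, a shared random seed, and the flows meeting $[i-r,i+r]$, including their endpoints and bandwidths. A flow is preempted if any of its links decides so. The remaining flows must form a retention.*

Computation and message sizes are unrestricted.

**Goal:** Let $V^*$ be the expected optimal value. Let $V_r$ be the supremum of the expected value over algorithms of radius $r$. We seek the least expected error
$$\Delta(L,r)=V^*-V_r .$$

Throughout, $F$ is sufficiently large. The positive constants $c,C$ depend only on the fixed model parameters and may change from line to line. We fix $\eta=w/(100k^4)$.

## III. Bounds on Preemption Decisions

### A. Global Decisions

For an interval $I$, put
$$\Gamma(I)=\frac{K|I|}k+\sum_{f\subseteq I,\ |f|<k}\Big(1-\frac{|f|}k\Big)n_f .$$
Consider a retention of flows inside $I$, with unused capacities $s_i$. Its *waste* is $\Lambda=\Gamma(I)-\sum_f x_f$. Since $\sum_{i\in I}s_i=K|I|-\sum_f|f|x_f$,
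$$\Lambda=\frac1k\sum_{i\in I}s_i+\sum_{|f|<k}\Big(1-\frac{|f|}k\Big)(n_f-x_f)+\sum_{|f|>k}\Big(\frac{|f|}k-1\Big)x_f . \tag{3}$$
All terms are nonnegative and $E\,\Gamma(I)\le\gamma|I|$. Hence $V^*\le\gamma L$.

Interval matrices are totally unimodular [4]. For unit bandwidths and integer capacities $K_i\ge0$, the fractional and integral optima therefore agree, and duality gives
$$\text{optimal value}=\min_{Y}\Big[\sum_{i\in Y}K_i+\sum_{f\cap Y=\emptyset}n_f\Big], \tag{4}$$
where $Y$ ranges over sets of links. We call the bracket the *cost* of $Y$.

### B. Local Decisions

Consider a ring of $T$ links of capacity $K$. Place on it the traffic of Section II, restricted to lengths at most $H$. Let $R_T$ be the expected minimum cost of a set of ring links.

Lemma 1: *If $H>k$ and $T\ge2r+3H$, then*
$$\gamma-V_r/L\;\ge\;(1-k/H)\,(\gamma-R_T/T).$$

The proof is in Appendix A. To apply the lemma, define $\zeta_a\in\mathbb R^{\mathbb Z_k}$ by
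$$\zeta_a(j)=\sum_{\ell<k}\tilde n_{a,\ell}\,\mathbf 1\{[a,a+\ell-1]\text{ contains a link of phase }j\}.$$
These vectors are independent and centered. The load of the short flows on link $i$ is $F\theta_{k-1}+g_i$, where $g_i=\sum_{a=i-k+1}^{i}\zeta_a(i)$.

For $T$ divisible by $k$, put $Z=\sum_{a=1}^T\zeta_a$ and $M_T=E\max_jZ(j)$. The ring links of phase $j$ meet every flow that is not short. Their cost is $\gamma T+\sum_{|f|<k}\tilde n_f-Z(j)$. Choosing the best phase gives
$$R_T\le\gamma T-M_T. \tag{5}$$

The sums of $\tilde n_{a,\ell}$ over one phase of $a$ are independent centered compound Poisson variables, of variance $\beta\lambda_\ell FT/k$. The central limit theorem, together with these second moments, gives
$$M_T=(\kappa+o(1))\sqrt{2FT}\qquad\text{as }FT\to\infty, \tag{6}$$
where
$$\kappa=\sqrt{\frac{\beta}{2k}}\;E\max_{j\in\mathbb Z_k}\sum_{\ell<k}\sqrt{\lambda_\ell}\sum_{d=0}^{\ell-1}G_{j-d,\ell}$$
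and the $G_{j,\ell}$, $j\in\mathbb Z_k$, are independent standard normal variables. Since $\lambda_1>0$ and $k\ge2$, we have $\kappa>0$. For $k=2$, $\kappa=\sqrt{\beta\lambda_1/(4\pi)}$.

## IV. Distributed Preemption Algorithms

Both algorithms below are deterministic, and all links of a flow reach the same decision.

### A. Block Algorithm

Given vectors $u_a\in\mathbb R^{\mathbb Z_k}$, define
$$e_a=u_{a-1}+\zeta_a-u_a,\qquad m_a=\max_je_a(j),\qquad b_a=\rho-m_a-u_a(a)+u_{a-1}(a-1).$$
The associated *plan* retains all short flows, no long flows, and bandwidth $b_a$ on $[a,a+k-1]$. By telescoping, its load on link $i$ is
$$F\theta_{k-1}+g_i+\sum_{a=i-k+1}^{i}b_a\;=\;K-\sum_{a=i-k+1}^{i}\big(m_a-e_a(i)\big)\;\le\;K. \tag{7}$$

Call $a$ *regular* if $|\tilde n_{a,\ell}|\le\eta F$ for all $\ell\le k$. If $a$ is regular and $\|u_{a-1}\|_\infty,\|u_a\|_\infty\le k^2\eta F$, then $|b_a-\rho|\le5k^2\eta F$. By (2),
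$$0\le b_a\le n_{a,k}. \tag{8}$$

The algorithm divides the route into blocks of length $T$, a multiple of $k$, and possibly one shorter block whose length is also a multiple of $k$. Between $k$ and $2k$ links remain at the right end. Outside the blocks it sets $\tilde n=0$ and $u=0$, and it retains no flow starting there. Within a block, numbered $1,\dots,T$, it proceeds as follows.

1. Set $u_0=u_T=0$.
2. Going forward, set $u_a=u_{a-1}+\zeta_a$ for $a<\lceil T/2\rceil$. Going backward, set $u_{a-1}=u_a-\zeta_a$ for $a>\lceil T/2\rceil$. Whenever a new vector has sup-norm above $\eta F$, *reset* it to $0$.
3. If all positions within distance $k$ of $a$ are regular, follow the plan for the flows starting at $a$. Use a set of length-$k$ flows whose bandwidth lies in $(b_a-2,b_a]$. Otherwise preempt all flows starting at $a$.

Lemma 2: *The block algorithm has radius at most $T/2+2k$. Its expected value is at least $\gamma L-LM_T/T-C(L+F)$. Moreover, $V^*\ge\gamma L-C(L+F)$.*

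The proof is in Appendix B.

### B. Separator Algorithm

For $r$ beyond $F$, we look for links at which an optimal decision can be certified locally. Assume unit bandwidths.

Call an interval *calm* if, for every subinterval $I'$, every $\ell\le k$ and every phase $j$,
$$\Big|\sum_{a\in I',\ a\equiv j}\tilde n_{a,\ell}\Big|\le\eta F .$$
Call it *tilted* if the same holds after subtracting $1$ from $\tilde n_{a,1}$ at each $a$ of phase $0$. A *station* is an interval $[z-3N,z+3N]$ with $z$ of phase $0$. Here $N=k\lceil AF\rceil$, and $A$ is a large constant.

Divide the route into blocks of $\lfloor r/2\rfloor$ links. In each full block, fix as many disjoint stations as fit before its last $k$ links. Then do the following.

1. If one of these stations is tilted, take the center $z$ of the first as the block's *separator*. Compute an optimal retention of least total length for the flows inside $(z-2N,z+2N)$. Among all flows through $z$, keep exactly those in this retention.
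2. If none is tilted, take the first link of the block as its separator, and preempt all flows through it.
3. Solve each piece between separators, and the two end pieces, optimally with the residual capacities.

Lemma 3: *For unit bandwidths and $r\ge2$, this algorithm has radius $r$ and expected error at most $CL(F/r)e^{-cr/F}$.*

The proof is in Appendix C.

## V. Near-Optimality and Complexity

All results below are under the assumptions of Section II-B.

### A. Radius Small Compared with the Load

Theorem 1: *Suppose that $r\to\infty$, $r/F\to0$ and $L/\sqrt{Fr}\to\infty$. Then*
$$\Delta(L,r)=(\kappa+o(1))\,L\sqrt{F/r}.$$

*Proof.* Let $T$ be the largest multiple of $k$ that is at most $2r-4k$. Let $T'$ be the smallest that is at least $2r+3H$. Lemmas 1 and 2, inequality (5) and $V^*\le\gamma L$ give
$$\Big(1-\frac kH\Big)\frac{LM_{T'}}{T'}-C(L+F)\;\le\;\Delta(L,r)\;\le\;\frac{LM_T}T+C(L+F). \tag{9}$$
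Take $H=\lceil\sqrt r\,\rceil$ and apply (6). The hypotheses give $L+F=o(L\sqrt{F/r})$. ∎

We make two observations.

(a) In this range, halving the error requires four times the radius, even for geometric flow lengths.

(b) The constant $\kappa$ involves only the short flows. A heavy tail that makes the link loads long-range dependent does not affect it. For this traffic model, that answers the question on long-range dependence raised in [1].

### B. Radius Comparable with the Load or Larger

Lemma 4: *For unit bandwidths and $L\ge C(F+r)$, we have $\Delta(L,r)\ge cLe^{-Cr/F}$.*

The proof is in Appendix D.

Theorem 2: *Assume unit bandwidths. For all large $F$, all $r\ge3k$ and all $L\ge C(F+r)$,*
$$cL\sqrt{F/r}\;e^{-Cr/F}\;\le\;\Delta(L,r)\;\le\;CL\sqrt{F/r}\;e^{-cr/F}.$$
*The upper bound needs only $L\ge F$.*

*Proof.* The upper bound follows from (6) and (9) for $r\le F$, and from Lemma 3 for $r\ge F$. With $H=2k$, (6) and (9) give $\Delta\ge cL\sqrt{F/r}-CL$. This proves the lower bound when $r/F$ is below a small constant. Lemma 4 proves it otherwise. ∎

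For marginal length two, the ring bound remains asymptotically exact when $r$ is proportional to $F$.

Theorem 3: *Assume unit bandwidths and $k=2$. If $F\to\infty$, $r/F\to\tau\in(0,\infty)$ and $L/F\to\infty$, then*
$$\frac{\Delta(L,r)}L\;\longrightarrow\;\frac{\lambda_1}{w}\sum_{m=1}^\infty\exp\Big(-\frac{\pi^2m^2\lambda_1\tau}{w^2}\Big).$$

The proof is in Appendix E. As $\tau\to0$, the right side is asymptotic to $\sqrt{\lambda_1/(4\pi\tau)}$, in agreement with Theorem 1. For large $\tau$, it falls by a factor $e$ every $w^2F/(\pi^2\lambda_1)$ hops. For the value $p_c=1/3$ used in [1] for lattices, the theorem covers $4/9<\theta<20/27$.

### C. Optimality and Complexity Trade-off

Corollary 1: *Assume unit bandwidths, $F$ large, $L\ge CF$ and $0<\epsilon\le cL$. The least radius with $\Delta(L,r)\le\epsilon$ is*
$$\Theta\big(\min\{L,\;F\log(L/\epsilon)\}\big).$$

*Proof.* Radius $L$ gives error zero. By Theorem 2, a large multiple of $F\log(L/\epsilon)$ gives error at most $\epsilon$. If $r$ is a sufficiently small multiple of the minimum, Lemma 4 gives an error of at least a constant times $\sqrt{L\epsilon}$. This exceeds $\epsilon$ when $\epsilon/L$ is small. ∎

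Consider any scheme that outputs a retention after $i_{ter}$ rounds of exchange over $N_d$ hops. In the setting of the corollary, it can have error at most $\epsilon$ only if
$$N_d\,i_{ter}=\Omega\big(\min\{L,\;F\log(L/\epsilon)\}\big).$$
The communication measure of [1] is $N_d\,f_{max}\,i_{ter}$, where $f_{max}$ is the largest number of flows on a link. It is then $\Omega(F^2)$, which is already the order quoted in [1] for the decentralized Min-Conn algorithm. No change of update rule or cooling schedule avoids this.

## VI. Related Work and Discussions

**Connection preemption:** The objective and the additive notion of near-optimality are those of [1], which builds on [2], [3]. We do not use the error bound of [1]. Our results concern the information radius, which that bound does not control.

**Local optimization:** Rusmevichientong and Van Roy [5] studied agents on a chain who observe costs within a given radius. They showed that randomized strategies reach a prescribed loss per agent with a radius independent of the size of the team. Konrad and Zamaraev [6] give local approximation schemes for independent sets in interval graphs. The usual device of cutting the line into pieces gives error $O(LF/r)$ here. For $r\le F$, the true error is smaller by a factor of order $\sqrt{F/r}$.

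Boudier et al. [7] classify constant-ratio approximation on directed cycles without inputs. Gamarnik, Goldberg and Weber [8] give sufficient conditions for correlation decay in random decision networks. Our results add matching lower bounds for the preemption model, and show how the decay length grows with the load. Bray [9] treats a temporal counterpart, the lookahead needed for bounded cost in an overloaded loss system.

**Methods:** That a local rule cannot tell a cycle from its cover is an old idea [10]. Kille et al. [11] use a random cycle of window length to bound the density of sampling schemes. Lemma 1 is a version of this idea for dual solutions, and it allows position-dependent rules and unbounded flow lengths.

Appendix E reduces the case $k=2$ to following a random walk inside a tube with least total variation. With full information this is the known taut-string or truncated-variation problem [12], [13]. The centralized constant $\lambda_1/(2w)$ found there corresponds to the known rate for that problem. Our addition is the optimum under a finite window.

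## VII. Conclusions

For contiguous Poisson flows satisfying (1), the distance over which preemption decisions must be coordinated is set by the load. Well below $F$ hops, the best error per link is asymptotically $\kappa\sqrt{F/r}$. For equal bandwidths, exponential decay begins at a radius of order $F$.

These are statements about additive error on long routes. The relative error for $r\le F$ is only of order $1/\sqrt{Fr}$, so the results are consistent with the large gains from nearest-neighbor exchange simulated in [1]. We have not treated several preemptable classes, flows that leave and rejoin the route, or values of $\theta$ outside (1). The exact curve for $k\ge3$, and the exponential regime for unequal bandwidths, remain open.

## Appendix

### A. Proof of Lemma 1

For each link $i$, take the flows of length at most $H$ that start in
$$[\,i-r-2H+1,\;i-r-2H+T\,],$$
and reduce their positions modulo $T$. This gives a ring with the law defining $R_T$. Let $Y_i$ be a minimum-cost set for this ring, chosen uniformly with fresh randomness. Put $y_i=\mathbf 1\{i\in Y_i\}$.

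Fix an interval $f$ of the route with first link $a$ and $|f|\le H$. Let $\mathcal G_f$ be generated by the seed, all flows longer than $H$, and all flows starting in $[a-r-H+1,\,a+r+H-1]$. Both $x_f$ and $n_f$ are $\mathcal G_f$-measurable.

For every $i\in f$, the window of $i$ contains this last interval. The other ring positions carry independent fresh traffic. Thus, given $\mathcal G_f$, the sets $Y_i$ with $i\in f$ all have the same law. The union bound gives
$$E\Big[1-\sum_{i\in f}y_i\;\Big|\;\mathcal G_f\Big]\le P(Y_a\cap f=\emptyset\mid\mathcal G_f).$$

Multiply by $x_f$, use $0\le x_f\le n_f$, and sum over $f$. Feasibility gives $\sum_fx_f\sum_{i\in f}y_i\le K\sum_iy_i$. Hence
$$E\sum_{|f|\le H}x_f\;\le\;K\sum_{i=1}^LEy_i+\sum_{|f|\le H}E\big[n_f\mathbf 1\{Y_a\cap f=\emptyset\}\big]\;\le\;\frac{LR_T}T .$$
The last step uses the rotation invariance of the joint law of the ring and its random minimizer.

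On the other hand, (3) gives
$$E\sum_fx_f+\Big(\frac Hk-1\Big)E\sum_{|f|>H}x_f\le\gamma L .$$
Add the last two inequalities with weights $1-k/H$ and $k/H$. The left side becomes the expected value of the algorithm, and the lemma follows. ∎

### B. Proof of Lemma 2

Each $b_a$ depends only on flows starting within distance $T/2$ of $a$, which gives the radius. If some flow through link $i$ is retained, then all $a\in(i-k,i]$ are regular. By (8), all planned amounts on that link are nonnegative and available. By (7), the output is feasible.

In a block, $\sum_ab_a=\rho T-\sum_am_a$ and $\sum_ae_a=Z$. The vector $e_a$ vanishes except at the middle position and at resets. Therefore
$$\sum_am_a\le\max_jZ(j)+2\sum_{\text{resets}}\|e_a\|_\infty .$$

In the forward half, one of $u_a$ and $e_a$ is zero, so
$$\|u_a\|_2^2+\|e_a\|_2^2=\|u_{a-1}+\zeta_a\|_2^2 .$$
The vector $\zeta_a$ is centered and independent of $u_{a-1}$. Take expectations and telescope, and do the same in the backward half. This gives
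$$E\sum_{\text{resets}}\|e_a\|_2^2\le\sum_aE\|\zeta_a\|_2^2\le CFT .$$
At a reset, $\|e_a\|_\infty>\eta F$. Hence $E\sum_{\text{resets}}\|e_a\|_\infty\le CT$, and the expected planned value of the block is at least $\gamma T-M_T-CT$.

Rounding loses less than $2$ per position. A position is irregular with probability at most $e^{-cF}$, and the planned value at a position has second moment $O(F^2)$. By Cauchy–Schwarz, irregularity loses $o(1)$ per position.

The shorter block has some length $T''\le L$, and $M_{T''}\le C\sqrt{FL}\le C(L+F)$. The final links lose $O(F)$. This proves the bound for the algorithm. Taking $T>L$, so that only the shorter block exists, proves the bound on $V^*$. ∎

### C. Proof of Lemma 3

An instance is *intact* on an interval if it contains all the original flows inside that interval and has capacity $K$ there. Elsewhere, flows may have been deleted and capacities reduced by integers.

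If $[i-k+1,i+k-1]$ lies in a tilted interval, then link $i$ carries at least $F\theta_k-k^2(\eta F+1)>K$ flows of length at most $k$. We call such a link *overloaded*.

**Step 1.** *Let $y$ have phase $0$, and let $[y-N,y+N]$ be tilted. In any instance intact on this interval, every minimizer $Y$ of (4) contains $y$.*

The set $Y$ meets any $2k-1$ consecutive links of the interval. Otherwise, adding their overloaded central link would lower the cost. Let $u_0$ and $v_0$ be the first and last points of $Y$ in the interval. They are within $2k$ of its ends.

View $Y$ as a path. Give a step from $u$ to $v$ the reduced cost
$$K+\#\{\text{flows strictly between }u\text{ and }v\}-\gamma(v-u).$$
Every subpath of $Y$ minimizes the reduced cost between its endpoints. We bound this cost separately for two kinds of steps.

*Steps of length $d\ne k$.* Counting only flows of length at most $k$, and replacing their numbers by their means, gives
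$$\phi(d)=K+F\sum_{\ell\le k}\lambda_\ell(d-\ell)^+-\gamma d .$$
This function is convex, with $\phi(k)=0$, $\phi(k-1)=\rho$ and $\phi(k+1)=F\lambda_k-\rho$. The fluctuations total at most $kd(\eta F+1)$, and $|d-k|\ge d/(k+1)$. By (2), the step costs at least $c_0Fd$, where $c_0=w/(2k^2)$.

*Runs of $n$ steps of length $k$ in phase $j$.* The reduced cost is the sum of $\tilde n_f$ over the short intervals missed by the run. This is a total of at most $k^2$ sums over single phases. By tiltedness, it is within $k^2\eta F\le c_0F/4$ of $n\mathbf 1\{j\ne0\}$.

Suppose a subpath has total length $p$ in steps of length other than $k$, and has $q$ steps of length $k$ outside phase $0$. It contains at most $p+1$ runs, so it costs at least
$$\tfrac34c_0Fp+q-\tfrac14c_0F. \tag{10}$$

The path from $u_0$ to $v_0$ through all intermediate links of phase $0$ costs at most $CF$, with $C$ independent of $A$. If $Y$ had no point of phase $0$ in $[u_0,y]$, then $p+kq\ge N-2k$. For large $A$, (10) would contradict minimality. The same holds on $[y,v_0]$.

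So $Y$ has points $u\le y\le v$ of phase $0$. The run in phase $0$ between them costs at most $c_0F/4$. Any other path between them has $p\ge1$ and costs at least $c_0F/2$. Hence $y\in Y$.

**Step 2.** *In any instance intact on a tilted station with center $z$, some optimal retention keeps, among the flows through $z$, exactly those chosen by the algorithm.*

Take an optimal retention of least total length. Suppose it keeps a flow of length at least $2k$ through $z$. That flow strictly contains an interval of $2k-1$ links containing $z$. The central link of this interval is overloaded, so some flow inside the interval is preempted. Exchanging the two flows preserves feasibility and value and reduces the total length, a contradiction. The same argument applies to the instance inside $(z-2N,z+2N)$.

In both instances we may therefore restrict the retained flows through $z$ to a set $\sigma$ of at most $K$ flows of length below $2k$.

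Given $\sigma$, the two sides of $z$ are separate instances. They are intact on $[z-3N,z-N]$ and $[z+N,z+3N]$, respectively. By Step 1, their minimizers in (4) contain $z-2N$ and $z+2N$, so the minima split at these links. Consequently, the best global value given $\sigma$ equals the best value inside $(z-2N,z+2N)$ given $\sigma$, plus a term independent of $\sigma$. The locally optimal $\sigma$ is thus globally optimal.

**Step 3.** First delete all flows through the separators of blocks with no tilted station. Each such separator lowers the optimum by at most $K$. Then fix the algorithm's choices at the other separators, one at a time. Each of these operations leaves the stations of other blocks intact, so by Step 2 nothing more is lost. The error is at most $K$ times the number of full blocks with no tilted station.

Tiltedness of a station concerns $k^2$ independent walks, each with $(6A+o(1))F$ steps of variance $F\lambda_\ell$. After scaling time and space by $F$, Donsker's theorem gives Brownian limits, or the zero path if $\lambda_\ell=0$. The one limit with a drift has variance parameter $\lambda_1>0$. With positive probability all the limits stay in $(-\eta/2,\eta/2)$. Hence a station is tilted with probability at least $c$.

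Disjoint stations are independent, and a block contains at least $r/(CF)-1$ of them. It therefore has no tilted station with probability at most $Ce^{-cr/F}$. There are $O(L/r)$ full blocks, which gives the error bound. Each link needs to see only its own block and the two adjacent ones, which gives the radius. ∎

### D. Proof of Lemma 4

We find stretches on which the optimum has little waste and the algorithm has more.

**Calm intervals.** On a calm interval $I$, take $u_i=\sum_{a\in I,\,a\le i}\zeta_a$, with $u=0$ and $\tilde n=0$ to the left of $I$. Then $e_a=0$, (8) holds, and (7) is an equality. Keep only the planned flows inside $I$. Capacity is then unused only on the first and last $k$ links. By (3) and total unimodularity, $I$ has an integral retention of waste at most $2K$.

**The stretch.** We fix a small constant $\delta$ and then a large integer $J$, as specified below. Let $I$ consist of consecutive intervals
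$$A_0,\;B_1,\;A_1,\;\dots,\;B_J,\;A_J,\qquad |A_m|=2r+5k,\quad |B_m|=k\lceil\delta F/J\rceil .$$
Choose $a_m$ of phase $0$ with $[a_m-r-k,\,a_m+r+k]\subseteq A_m$.

Consider the $k^2$ walks in the definition of calmness. Let $\mathcal A$ be the event that on each $A_m$ they stay within $h=\eta F/(4J+4)$ of their starting values. Let $\mathcal B$ be the event that, run over the concatenation of the $B_m$, they stay within $\eta F/4$ of zero. The two events are independent, and together they make $I$ calm. By Kolmogorov's inequality,
$$P(\mathcal B^c)\le32k\delta/\eta^2\le0.1$$
for small $\delta$.

By Donsker's theorem, there is $c>0$ with the following property for large $h$. During time $h^2$, a compensated Poisson process stays within $h/2$ of its start, and ends on a prescribed side of it, with probability at least $c$. By always prescribing the side toward zero, the process stays in $[-h,h]$ up to time $t$ with probability at least $c^{1+t/h^2}$. Apply this to the $k^2(J+1)$ independent walks, with $t\le F(2r+5k)$. We obtain $P(\mathcal A)\ge ce^{-Cr/F}$.

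**Waste of the algorithm.** Restrict the output of a radius-$r$ algorithm to the flows inside $I$, and let $\Lambda$ be its waste. For $a_0\le i\le a_J$, put
$$d_i=k\rho-g_i-\sum_{a=i-k+1}^{i}x_{a,k}.$$
This equals $s_i$, plus the retained long load on link $i$, minus the preempted short load on link $i$. Comparing coefficients with (3) gives $\sum_i|d_i|\le k(k+1)\Lambda$.

Let $Q_m$ be the sum of $d_{i-1}-d_i$ over the links $i\in(a_{m-1},a_m]$ of phase $0$. Summing over the same links,
$$Q_m=x_{a_m,k}-x_{a_{m-1},k}+\sum_i(g_i-g_{i-1}).$$
Since $k\ge2$, no $d_i$ is used twice. Thus $\sum_m|Q_m|\le k(k+1)\Lambda$.

Condition on the seed and on all traffic except the one-link flows of phase $0$ in the $B_m$. This determines $\mathcal A$. It also determines every $x_{a_m,k}$, because the links that decide it do not see the excepted flows. So the $Q_m$ are independent shifted Poisson variables, with parameter $\nu\ge\lambda_1\delta F^2/J$.

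Poisson point probabilities are at most $\nu^{-1/2}$. Hence each event $|Q_m|\le\sqrt\nu/40$ has conditional probability at most $0.1$. By Markov's inequality, with conditional probability at least $0.8$, at most half of these events occur. In that case
$$\Lambda\;\ge\;\frac{J\sqrt\nu}{80k(k+1)}\;\ge\;\frac{F\sqrt{\lambda_1\delta J}}{80k(k+1)}\;\ge\;5F,$$
where the last inequality fixes $J$. Thus, with probability at least $0.7P(\mathcal A)$, the interval $I$ is calm and $\Lambda\ge5F$.

**Improvement.** On this event, remove all retained flows that meet $I$, and insert the retention of waste at most $2K$. At most $2K$ of the removed flows extend outside $I$. The value therefore rises by at least $5F-4K\ge F$.

This replacement can be made simultaneously on disjoint stretches. Since $|I|\le C(F+r)$,
$$\Delta(L,r)\;\ge\;0.7\,P(\mathcal A)\,F\,\big\lfloor L/|I|\big\rfloor\;\ge\;cLe^{-Cr/F}.\qquad∎$$

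### E. Proof of Theorem 3

Pair the links, and put $\xi_t=n_{2t,1}-n_{2t-1,1}$. These are i.i.d. symmetric integers of variance $2\lambda_1F$. Let $W_t$ be the two-sided walk with these increments. Put $h_0=\min\{\rho,F\lambda_2-\rho\}$, and let $h$ be an integer with $2h/F\to w$.

Call $a$ *typical* if $|\tilde n_{a,1}|,|\tilde n_{a,2}|\le F^{2/3}$. This fails with probability at most $e^{-cF^{1/3}}$.

**Step 1: a reflected walk.** Let $u_t$ be the point of $[-h,h]$ nearest to $u_{t-1}+\xi_t$. Let $o_t=u_{t-1}+\xi_t-u_t$ be the overshoot. Then $S_t=W_t-u_t$ has increments $o_t$. It stays in the tube $[W_t-h,W_t+h]$ and moves only when forced. Starting from $u_0=h$, define $\alpha_N=E\,o_N^+$.

For a level $s\in\mathbb Z+\frac12$, mark time $t$ with $+$ if $W_t-h>s$, and with $-$ if $W_t+h<s$. Then $S_t>s$ exactly when the latest mark in $[0,t]$ exists and is $+$. Hence
$$o_N^+=\#\{s:\ N\text{ is marked }+,\text{ and the latest mark in }[0,N-1]\text{ is }-\text{ or absent}\}. \tag{11}$$
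By stationarity of the increments, $\alpha_N$ is nonincreasing in $N$. We claim that
$$\alpha_N\;\to\;\Psi(\tau):=\frac{\lambda_1}w\sum_{m\in\mathbb Z}e^{-\pi^2m^2\lambda_1\tau/w^2}\qquad\text{if }N/F\to\tau>0. \tag{12}$$

Put $v_t=u_t+h$. Square the equation $v_t+o_t=v_{t-1}+\xi_t$, and use $v_to_t=2h\,o_t^+$. This gives
$$Ev_t^2+4h\alpha_t+Eo_t^2=Ev_{t-1}^2+2\lambda_1F. \tag{13}$$
Two-sided reflection is continuous in the uniform norm [14]. By Donsker's theorem, $v_{\lfloor\tau F\rfloor}/F$ converges in law to $X_\tau$. Here $X$ is Brownian motion of variance $2\lambda_1$ per unit time, reflected in $[0,w]$ and started at $w$.

We have $|o_t|\le|\xi_t|$. An overshoot requires either $|\xi_t|>F^{2/3}$, or that $v_{t-1}$ lies within $F^{2/3}$ of the boundary. Since $\xi_t$ is independent of $v_{t-1}$ and $X_\tau$ has no atoms for $\tau>0$, dominated convergence gives $\sum_{t\le\tau F}Eo_t^2=o(F^2)$. Summing (13),
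$$\frac1F\sum_{t\le\tau F}\alpha_t\;\to\;\frac{w^2+2\lambda_1\tau-EX_\tau^2}{2w}.$$

The cosine expansion of $x^2$ on $[0,w]$ gives
$$EX_\tau^2=\frac{w^2}3+\sum_{m\ge1}\frac{4w^2}{\pi^2m^2}\,e^{-\pi^2m^2\lambda_1\tau/w^2}.$$
So the limit above has derivative $\Psi(\tau)$. By monotonicity, $\alpha_N$ lies between the left and right difference quotients of the partial sums. This proves (12).

**Step 2: an algorithm.** Take $h=\lfloor h_0-3F^{2/3}\rfloor$ and $n=\lfloor r/2\rfloor-4$. For each $t$, start from $+\infty$ and project successively onto the tubes at times $t+n,\dots,t+1$, and then at times $t-n,\dots,t$. Call the result $\hat S_t$. Then $\hat u_t=W_t-\hat S_t$ is a stationary sequence of integers in $[-h,h]$, and $\hat u_t$ depends only on $\xi_{t-n+1},\dots,\xi_{t+n}$.

The side of level $s$ on which $\hat S_t$ lies is given by the latest mark in $[t-n,t]$. If there is none, it is given by the first mark in $(t,t+n]$. If there is none there either, $\hat S_t>s$.

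Between consecutive marks $p<q$, the sequence $\hat S$ therefore crosses $s$ upward at most once, and by time $p+n+1$. It does so exactly when $p$ is marked $-$ and the first mark in $[p+1,p+2n+1]$ is $+$ or absent. The map $W_t\mapsto-W_{-t}$ preserves the law and turns this condition into the one in (11). By stationarity,
$$E(\hat S_t-\hat S_{t-1})^+=\alpha_{2n+1}.$$
The increment has mean zero, so $E|\hat S_t-\hat S_{t-1}|=2\alpha_{2n+1}$.

Plan to retain all one-link flows, no long flows, and
$$x_{2t,2}=\lfloor\rho\rfloor-\hat u_t,\qquad x_{2t-1,2}=K-\max\{x_{2t-2,2}+n_{2t-1,1},\;\;x_{2t,2}+n_{2t,1}\}.$$
Both links of pair $t$ have planned load at most $K$. Their unused capacity totals $|\hat S_t-\hat S_{t-1}|$. The expected planned value per link is therefore $\gamma-\alpha_{2n+1}/2$.

If $a$ and $a+1$ are typical, then $|x_{a,2}-\rho|\le h+F^{2/3}+1$, and so $0\le x_{a,2}\le n_{a,2}$. Follow the plan at $a$ when all positions within distance $2$ are typical. Otherwise preempt all flows starting at $a$. As in Appendix B, the result is feasible, and atypical positions lose $o(1)$ per link.

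Traffic beyond the ends of the route is simulated from the seed, and the ends lose $O(F)$. The radius is at most $r$. By (12),
$$\limsup\,(\gamma-V_r/L)\le\Psi(\tau)/2. \tag{14}$$

**Step 3: the ring.** Now take $h=\lceil h_0+2F^{2/3}\rceil$, $H=\lceil\sqrt F\,\rceil$, $N=r+2H$ and $T=2N$. Extend the ring increments $\xi_1,\dots,\xi_N$ periodically. One period of the recursion in Step 1 is a monotone map of $\{-h,\dots,h\}$ into itself, so it has a fixed point. Let $u_t$ be a resulting periodic orbit, with overshoots $o_t$, and let $S=W-u$.

Every level counted on the right of (11) is crossed upward by $S$ at time $N$. This is clear if the latest mark in $[0,N-1]$ is $-$. If there is no mark, then $W_N-h>s>W_0-h$, so earlier periods are downward translates of $[0,N-1]$. They contain no $+$ mark and eventually contain a $-$ mark. Again $S_{N-1}<s<S_N$. The same argument applies at every time and to both signs. Hence
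$$E\sum_{t=1}^N|o_t|\ge2N\alpha_N. \tag{15}$$

Let $\varepsilon_t$ be the sign of the first nonzero overshoot at or after $t$, or $+1$ if there is none. Call $t$ a *switch* if $\varepsilon_t\ne\varepsilon_{t+1}$, and let $J$ be the number of switches per period. At a switch, $u_t=\varepsilon_th$. Since $\xi_t=o_t+u_t-u_{t-1}$, summation by parts gives
$$\sum_{t=1}^N\varepsilon_t\xi_t=\sum_{t=1}^N|o_t|+2hJ. \tag{16}$$

Suppose that all ring positions are typical. Then switches are at least three pairs apart, because $u$ moves by $2h$ between them.

Let $y_i$ be the indicator of a set $Y$ that misses no three consecutive links. Such a set meets every long flow. Using $K-n_{i,1}=2\rho-\tilde n_{i,1}$, its cost is
$$\frac12\sum_i(K+n_{i,1})-\sum_i\big(y_i-\tfrac12\big)\tilde n_{i,1}+\sum_{i:\,y_i=y_{i+1}=1}\rho+\sum_{i:\,y_i=y_{i+1}=0}(n_{i,2}-\rho).$$

From pair $t$, choose link $2t$ if $\varepsilon_t=1$, and link $2t-1$ otherwise. The second sum is then $\frac12\sum_t\varepsilon_t\xi_t$. Each switch $t$ creates one adjacent pattern $11$ or $00$, and there are no others. Flipping $y_{2t}$ changes the type of this pattern and alters the second sum by at most $F^{2/3}$. Choose the type with the smaller mean cost at every switch. Each switch then costs at most $h_0+2F^{2/3}\le h$. By (16), the minimum cost is at most
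$$\frac12\sum_i(K+n_{i,1})-\frac12\sum_t|o_t| .$$

If some position is atypical, use the even links instead. Their cost exceeds the last expression by at most $\sum_t|\xi_t|$, which contributes $o(1)$ to the expectation by Cauchy–Schwarz. Thus (15) gives
$$R_T\le\gamma T-N\alpha_N+o(1).$$
Lemma 1 and (12) now give $\liminf\,(\gamma-V_r/L)\ge\Psi(\tau)/2$. Together with (14),
$$\gamma-V_r/L\to\Psi(\tau)/2 .$$

**Step 4: the centralized optimum.** For fixed $\tau'\ge1$, Lemma 3 gives
$$0\le V^*-V_{\lceil\tau'F\rceil}\le CLe^{-c\tau'} .$$
Apply the limit just proved at $\tau'$, and let $\tau'\to\infty$. This gives $\gamma-V^*/L\to\lambda_1/(2w)$. Therefore
$$\frac{\Delta(L,r)}L\;\to\;\frac{\Psi(\tau)}2-\frac{\lambda_1}{2w}=\frac{\lambda_1}w\sum_{m\ge1}e^{-\pi^2m^2\lambda_1\tau/w^2}.\qquad∎$$
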